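# Spectra Without Eigenvectors: Nearly Linear Proofs for Eigenvalues, Semidefinite Programs and Machine Learning Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Proving the fairness of a secret model from its weights requires proving statements about eigenvalues. The FairZK system does this by committing to all eigenvectors of each layer. This costs $n^2$ for a layer with $n$ neurons, even when an inference costs $O(n)$.

We show that the eigenvectors are unnecessary. All eigenvalues of an $n\times n$ matrix with $b$-bit integer entries can be verified to $k$ bits with **one matrix-vector product modulo a small prime and $\tilde O(n(b+k))$ further bit operations**. For symmetric matrices, the same protocol decides positive semidefiniteness exactly. Three such products suffice to verify the optimum of a semidefinite program to any precision. The protocols use public coins and a constant number of rounds, and they are unconditionally sound. For sparse inputs, verification takes about as long as reading the input and the answer.

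For dense matrices we also give a non-interactive certificate of positive semidefiniteness with essentially quadratic size and verification time. This settles a question left open by Kaltofen, Nehring and Saunders. As an application, a fairness score that is at least as tight as that of FairZK can be proved in zero-knowledge with a circuit about the size of one inference, for dense, sparse and convolutional layers alike.

## 1. Introduction

Machine learning (ML) models take part in decisions on credit, employment and bail, and their owners rarely publish them. A zero-knowledge proof (ZKP) lets an owner show that a committed model is fair while keeping it secret. Zhang, Dong, Kose, Shen and Zhang [1] made this scalable with FairZK. Their prover runs no inferences on a dataset. It proves a bound computed from the weights and from aggregated statistics of the population.

The dominant step is the spectral norm of each layer. Exhibiting an eigenvalue is easy, but the prover must also show that no larger one has been left out. FairZK does this with a full matrix of approximate eigenvectors. For a dense square layer, that is comparable to an inference. For a convolutional or graph layer, it is quadratically larger. Sharper bounds meet the same obstacle, since they require one sparse matrix, indexed by all neurons of the network, to be positive semidefinite (PSD).

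The obstacle is not specific to fairness. Earlier constant-round proofs of semidefiniteness send either a dense factorization or $n$ exact integers of about $n$ bits each, such as the coefficients of the characteristic polynomial. Both take $n^2$ bits for a matrix with $O(n)$ nonzero entries. We ask whether the spectrum of a matrix can be verified as cheaply as the matrix can be applied to a vector.

**Our Solution.** The characteristic polynomial is short modulo a small prime, and there it can be verified in linear time [4]. But residues carry no signs, and statements about eigenvalues are inequalities. We bridge this gap in two steps.

First, we show that the signs of $n$ long integers can be certified from their residues modulo one random prime. The certificate contains a few leading digits for each integer and just one long integer. Second, we show that the positions of all roots of a polynomial follow from $n$ such signs, taken at points of low precision, however the roots are clustered.

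**Our Contributions.**

- **The whole spectrum from one product.** Theorem 2 verifies all complex eigenvalues, with multiplicities and with forward error. For a symmetric matrix it also verifies the exact numbers of positive, negative and zero eigenvalues.
- **Semidefinite programs (SDPs).** Theorem 3 verifies that a point is exactly feasible and is optimal to $k$ bits. No dense matrix is ever sent.
- **A non-interactive certificate.** Theorem 1 proves semidefiniteness of a dense matrix with one message of essentially quadratic size.
- **Fairness for structured models.** Theorem 5 gives the application to ZKPs. Theorem 4 gives a two-message variant whose prover only solves linear systems.

The table compares the lengths of the proofs, ignoring lower-order factors and taking $b$ and $k$ polylogarithmic. In our protocols, the verification time equals the length up to such factors.

| Statement | Interaction | Earlier | This paper |
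|---|---|---|---|
| PSD, dense | one message | $n^3$ [2] | $n^2$ |
| PSD or spectral norm, $O(n)$ nonzeros | $O(1)$ rounds | $n^2$ [3] | $n$ |
| All eigenvalues, $O(n)$ nonzeros | $O(1)$ rounds | $n^2$ (characteristic polynomial [3]) | $n$ |
| SDP optimum, $O(n)$ nonzeros | $O(1)$ rounds | $n^2$ (matrix witnesses [6]) | $n$ |

### 1.1 Related Work

**Certificates in linear algebra.** Kaltofen, Nehring and Saunders [2] gave non-interactive certificates of essentially quadratic size for the rank and the determinant. Their PSD certificate has cubic size, and the verifier samples a quadratic part of it. Dumas and Kaltofen [3] record the PSD case as open and reach quadratic size by using interaction or cryptographic assumptions. Dumas, Kaltofen, Thomé and Villard [4] verify determinants over a field with one matrix-vector product, and we use their protocol. Further certificates for the signature appear in [5]. Without a prover, estimating an extreme eigenvalue to inverse-polynomial accuracy takes $\Omega(n)$ products [7].

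**General proof systems.** Eigenvalue problems lie in NC. For an explicitly listed sparse matrix, the GKR protocol [8] therefore already gives nearly linear verification, with polylogarithmically many rounds and access to the bits of the entries. What is new here is the constant number of rounds, the access through a single product, and the single message in the dense case. The constant-round proofs of [9] need a polynomial-time algorithm that uses small space, which is not known for the determinant.

**ZKPs for models.** Otti [6] proves optimality of SDPs by checking primal and dual matrix witnesses in a circuit. FairProof [10] and PANDA [11] prove guarantees around a given input. We follow [1] and consider group fairness.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A *$b$-bit matrix* has integer entries of absolute value at most $2^b$. Its norm is at most $H=n2^b$. The *inertia* of a symmetric matrix lists its numbers of positive, negative and zero eigenvalues. The security parameter is $\lambda$. Time is counted in bit operations, and $\tilde O$ hides factors polynomial in $\lambda$ and in the logarithms of the other parameters.

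### 2.1 Machine Learning and Fairness

A network computes $\mathbf h^0=\mathbf x$ and $\mathbf h^{\ell+1}=\sigma(\mathbf W^\ell\mathbf h^\ell+\mathbf b^\ell)$, with scalar output $\hat y=h^m$. The activation $\sigma$ is nondecreasing and $L$-Lipschitz.

The population consists of two groups. As in [1], the aggregated information is a pair of vectors. The vector $\boldsymbol\delta_x$ is the difference between the group means. The vector $\Delta_x$ bounds the distance of each feature from its group mean. The *disparity* $\delta_{\hat y}$ is the difference between the mean outputs on the two groups. The DNN score of [1] is an upper bound on $|\delta_{\hat y}|$. It equals

$$S_0=L^m\prod_\ell\|\mathbf W^\ell\|\cdot\|\boldsymbol\delta_x\|+2L^m|\mathbf W^{m-1}|\cdots|\mathbf W^0|\Delta_x \tag{1}$$

plus further nonnegative terms. Here $|\mathbf W|$ is the entrywise absolute value.

### 2.2 Interactive Proofs

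**Definition 1.** A *protocol* for a problem is a public-coin interaction after which the verifier outputs an answer or rejects. It must satisfy two conditions.

- *Completeness.* With the honest prover, which runs in probabilistic polynomial time, the verifier rejects with probability $O(2^{-\lambda})$.
- *Soundness.* With any prover, however powerful, the verifier outputs a wrong answer with probability $O(2^{-\lambda})$.

**Random primes.** A nonzero $B$-bit integer has at most $B$ prime factors. So a random prime of $O(\lambda+\log B)$ bits divides it with probability at most $2^{-\lambda}$. "A random prime" always means one of this length, where $B$ is a sufficiently large polynomial in the parameters.

**Polynomial arithmetic.** Over a commutative ring, $\tilde O(n)$ operations suffice to multiply $n$ monic linear factors, or to evaluate a polynomial of degree $n$ at $n$ points [12].

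**Lemma 1 ([4]).** *Let $\mathbf M\in\mathbb F_p^{n\times n}$. The claim $\det\mathbf M=d$ has a three-message proof with soundness error $3n/p$. If the claim is true and $d\neq0$, the completeness error is $O(n^2/p)$. The verifier performs one product by $\mathbf M$ and $O(n)$ field operations.*

Appendix A recalls the protocol.

## 3. New Proofs for Spectra

### 3.1 Warm-up Example: Dense Matrices

An integer matrix can have eigenvalues that are exponentially small in $n$. An exact proof by approximate eigenvectors therefore seems to need $n$ bits per entry, and $n^3$ bits in total. But the determinant is an integer, so only a few eigenvalues can be that small. We give each eigenvector just the precision its own eigenvalue requires. Trading dimension against precision is familiar from exact linear algebra [13].

**Lemma 2.** *Let $\mathbf A$ be a nonsingular symmetric $b$-bit matrix. There is an integer matrix $\mathbf R$ of $O(n^2\log H)$ bits in total such that $\mathbf C=\mathbf R^T\mathbf A\mathbf R$ is strictly diagonally dominant and has entries of $O(\log H)$ bits.*

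*Proof.* Let $\mathbf v_1,\dots,\mathbf v_n$ be orthonormal eigenvectors, with eigenvalues $\theta_j$. Choose integers $k_j$ with

$$8n^{3/2}\sqrt H\le 2^{k_j}\sqrt{|\theta_j|}<16n^{3/2}\sqrt H .$$

They are positive because $|\theta_j|\le H$. Since $\prod_j|\theta_j|=|\det\mathbf A|\ge1$, we have $\sum_jk_j=O(n\log H)$.

Let column $j$ of $\mathbf R$ be the integer vector nearest to $2^{k_j}\mathbf v_j$. Then $\mathbf R$ has the stated size. Write this column as $2^{k_j}\mathbf v_j+\mathbf e_j$, with $\|\mathbf e_j\|\le\sqrt n/2$. We get

$$C_{ij}=4^{k_j}\theta_j\mathbb 1_{i=j}+2^{k_j}\theta_j\langle\mathbf e_i,\mathbf v_j\rangle+2^{k_i}\theta_i\langle\mathbf e_j,\mathbf v_i\rangle+\mathbf e_i^T\mathbf A\mathbf e_j .$$

Because $2^{k_j}|\theta_j|\le16n^{3/2}H$, the last three terms sum to at most $17n^2H$ in absolute value. On the diagonal, the first term has absolute value between $64n^3H$ and $256n^3H$. Both claims about $\mathbf C$ follow. ∎

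**Theorem 1.** *The inertia of a symmetric $b$-bit matrix has a one-message protocol whose length and verification time are $(n^2b)^{1+o(1)}\mathrm{poly}(\lambda)$.*

*Proof.* Suppose first that $\mathbf A$ is nonsingular. The prover sends $\mathbf R$ and $\mathbf C$. The verifier checks that $\mathbf C$ is strictly diagonally dominant. It then runs Freivalds' test $\mathbf C\mathbf x=\mathbf R^T(\mathbf A(\mathbf R\mathbf x))$ on a random vector modulo a random prime. This takes time $\tilde O(n^2b)$.

Except with probability $O(2^{-\lambda})$, the test passes only if $\mathbf C=\mathbf R^T\mathbf A\mathbf R$. A strictly diagonally dominant matrix stays nonsingular as its off-diagonal entries are scaled to zero. So the inertia of $\mathbf C$ is given by the signs of its diagonal, and $\mathbf R$ is nonsingular. By Sylvester's law, $\mathbf A$ has the same inertia.

The inequalities in Lemma 2 have slack. The prover can therefore use a numerical diagonalization accurate to $O(n\log H)$ bits, which takes polynomial time.

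For general $\mathbf A$, we use the result of [2] that the rank $r$ of an integer matrix has a one-message certificate within the stated bounds. The prover adds the certificate above for a nonsingular principal $r\times r$ submatrix. Its Schur complement is zero, so the inertia of $\mathbf A$ is that of the submatrix together with $n-r$ zeros. ∎

### 3.2 Signs from Residues

To go below $n^2$, we must prove inequalities between integers that are too long to send. The next lemma costs $N+B$ where sending the integers would cost $NB$. It is in the spirit of the Aaronson–Wigderson protocol for inner products [14], with integers and primes in place of polynomials and evaluation points.

**Lemma 3.** *Let $x_1,\dots,x_N$ be integers with $|x_i|<2^B$, and let $s_i\in\{-1,0,1\}$ be their claimed signs. There is a test, running in time $\tilde O(N+B)$, that reads a certificate of $\tilde O(N+B)$ bits, a prime $p$ and the residues $x_i\bmod p$. It has two properties.*

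1. *If all signs are right, an efficiently computable certificate passes for every $p$.*
2. *If some sign is wrong, every certificate passes with probability at most $2^{-\lambda}$ over a random prime $p$.*

*Proof.* Put $h=\lceil\log_2N\rceil$ and $E=B+h$. For each $i$ with $s_i\ne0$, the certificate contains integers $1\le m_i\le2^{h+1}$ and $0\le e_i\le B$. It also contains one integer $S$ with $0\le S<4^E$. Define

$$S^*=\sum_{s_i\ne0}\left(s_im_i2^{e_i}x_i-2^E\right)^2+\sum_{s_i=0}4^Ex_i^2 .$$

The test checks the ranges, computes $S^*\bmod p$ from the residues, and accepts if $S\equiv S^*\pmod p$.

Suppose the signs are right. For $x_i\ne0$, let $\ell_i$ be the bit length of $|x_i|$, and take

$$m_i=\lfloor2^{\ell_i+h}/|x_i|\rfloor,\qquad e_i=B-\ell_i .$$

Then $0\le2^E-m_i2^{e_i}|x_i|<2^{e_i}|x_i|<2^B$. Hence $S^*<N4^B\le4^E$, and $S=S^*$ is a valid choice.

Suppose sign $i$ is wrong. Then either $s_i\ne0$ and $s_ix_i\le0$, or $s_i=0$ and $|x_i|\ge1$. In both cases term $i$ is at least $4^E$. Thus $S^*-S$ is a nonzero integer of $O(B+\log N)$ bits, fixed before $p$ is drawn. ∎

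### 3.3 Roots from Signs

We next express the positions of all roots of a polynomial $\chi$ by $n$ inequalities. Given nodes $z_1,\dots,z_n$, let $P(z)=\prod_i(z-z_i)$. The inequalities are

$$|\chi(z_i)|<512\,n^4\,|P'(z_i)|\qquad(i=1,\dots,n). \tag{2}$$

It is classical that such conditions locate the roots [15]. The difficulty is to satisfy them with nodes of low precision. Rounding the roots fails, since nearby roots round to the same node. We use weighted Fekete points on a grid instead.

**Lemma 4.** *Let $\chi\in\mathbb Z[z]$ be monic of degree $n$.*

1. *If (2) holds, the roots of $\chi$, with multiplicity, can be ordered so that $|\theta_i-z_i|\le1024\,n^6$ for all $i$.*
2. *There are Gaussian integers $z_i$ satisfying (2), each within $130n^3$ of a root. They can be found in polynomial time.*

*Proof.* (1) By (2), the nodes are distinct. Put $w_i=\chi(z_i)/P'(z_i)$. Lagrange interpolation of $\chi-P$ shows that $\chi=\chi_1$, where

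$$\chi_t(z)=P(z)\Big(1+t\sum_i\frac{w_i}{z-z_i}\Big).$$

Outside the open disks of radius $512n^5$ about the nodes, the sum has modulus less than 1. So for $0\le t\le1$, all roots of the monic polynomial $\chi_t$ lie in these disks. By continuity in $t$, each connected component of their union contains as many roots of $\chi$ as nodes. Each component has diameter at most $1024n^6$.

(2) From approximations to the roots, list a set $\mathcal G$ of Gaussian integers that are not roots. Choose it to contain every such point within $129n^3$ of a root, and only points within $130n^3$ of a root. It has polynomial size.

Start with any $n$ distinct nodes in $\mathcal G$. Replace one node by another point of $\mathcal G$ whenever this at least doubles

$$\Phi=\prod_{i<j}|z_i-z_j|\Big/\prod_i|\chi(z_i)| .$$

The number $\Phi^2$ is always a ratio of positive integers of polynomial length. So the process stops after polynomially many steps.

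Fix $i$ and let $f(z)=\prod_{j\ne i}(z-z_j)/\chi(z)$. Replacing $z_i$ by $z$ multiplies $\Phi$ by $|f(z)|/|f(z_i)|$. At termination, therefore,

$$|f(z_i)|\ge\tfrac12\max_{z\in\mathcal G}|f(z)| . \tag{3}$$

It remains to find a point of $\mathcal G$ where $f$ is large. Call the roots of $\chi$ and the nodes $z_j$ with $j\neq i$ *special*. There are fewer than $2n$ special points.

Choose $t\in[64n^3,128n^3]$ so that every circle of radius $t$ about a root stays at distance at least $8n$ from every special point. This is possible because each pair of a root and a special point excludes an interval of length $16n$, and these lengths total less than $32n^3$. We may also assume that no two of the circles are tangent.

Let $U$ be the union of the disks bounded by these circles. It contains all poles of $f$. Since $f(z)\sim1/z$ at infinity, the residues sum to 1, and so

$$\frac1{2\pi\mathrm i}\oint_{\partial U}f(z)\,dz=1 .$$

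The boundary has length at most $2\pi nt$. Hence some $z^*\in\partial U$ has $|f(z^*)|\ge1/(128n^4)$.

Let $z$ be a Gaussian integer within distance 1 of $z^*$. Then $z\in\mathcal G$. Passing from $z^*$ to $z$ changes the distance to each special point by a relative amount of at most $1/(8n)$. Therefore

$$|f(z)|\ge\Big(1-\frac1{8n}\Big)^{2n}|f(z^*)|\ge\frac3{512n^4}.$$

By (3), $|P'(z_i)/\chi(z_i)|=|f(z_i)|\ge3/(1024n^4)$, which gives (2). ∎

### 3.4 Sparse and Structured Matrices

**Theorem 2.** *Let $\mathbf A$ be any $n\times n$ $b$-bit matrix. There is a seven-message protocol whose verifier outputs:*

1. *numbers $\tilde\theta_1,\dots,\tilde\theta_n$ with $|\tilde\theta_i-\theta_i|\le2^{-k}$, for some ordering $\theta_1,\dots,\theta_n$ of the eigenvalues with algebraic multiplicity;*
2. *the exact inertia of $\mathbf A$, if $\mathbf A$ is symmetric.*

*The verifier accesses $\mathbf A$ only through one product $\mathbf A\mathbf w\bmod p$, for a prime of $O(\lambda+\log(nbk))$ bits. Its remaining time and the communication are $\tilde O(n(b+k))$.*

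*Proof.* Let $K=k+\lceil\log_2(1024n^6)\rceil$, and let $\chi$ be the characteristic polynomial of $\hat{\mathbf A}=2^K\mathbf A$. The protocol is as follows.

> **Protocol 1.**
> 1. The prover sends Gaussian integers $z_1,\dots,z_n$ of modulus at most $2^KH+130n^3$. It also sends signs, with a certificate from Lemma 3, for the coefficients of $\chi$ and for the integers
> $$x_i=(512n^4)^2|P'(z_i)|^2-|\chi(z_i)|^2 .$$
> The claimed sign of every $x_i$ must be positive.
> 2. The verifier sends a random prime $p$.
> 3. The prover sends a monic $\bar\chi\in\mathbb F_p[z]$ of degree $n$.
> 4. The verifier sends a random $r\in\mathbb F_p$.
> 5. Using Lemma 1, the prover shows that $\det(r\mathbf I-\hat{\mathbf A})=\bar\chi(r)$ in $\mathbb F_p$.
> 6. The verifier computes the residues of the integers in Step 1, with $\bar\chi$ in place of $\chi$, and runs the test of Lemma 3. If it passes, the verifier outputs $\tilde\theta_i=2^{-K}z_i$.

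*Completeness.* The prover uses the nodes from Lemma 4(2) and sends $\bar\chi=\chi\bmod p$. The determinant in Step 5 is nonzero except with probability $n/p$.

*Soundness.* Suppose $\bar\chi\ne\chi\bmod p$. Then the claim in Step 5 is false except with probability $n/p$, and Lemma 1 rejects it. Otherwise the residues in Step 6 are correct, and Lemma 3 rejects any wrong sign. So we may assume that all signs are right.

Positivity of the $x_i$ is condition (2). Part 1 follows from Lemma 4(1) after dividing by $2^K$.

If $\mathbf A$ is symmetric, all roots of $\chi$ are real, and Descartes' rule of signs is exact. The number of positive eigenvalues is the number of sign changes among the coefficients. The number of zero eigenvalues is the lowest degree with a nonzero coefficient. This gives part 2.

*Cost.* Lemma 3 is applied to $O(n)$ integers of $O(n(b+k+\log n))$ bits each. The verifier obtains all $\chi(z_i)$ and $P'(z_i)$ modulo $p$ by fast polynomial arithmetic over the ring $\mathbb Z[\mathrm i]/(p)$. Only Step 5 uses the matrix. ∎

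Applied to $t^2\mathbf I-\mathbf W^T\mathbf W$, part 2 decides exactly whether $\|\mathbf W\|\le t$. Applied to $\begin{pmatrix}0&\mathbf W\\ \mathbf W^T&0\end{pmatrix}$, part 1 gives all singular values of $\mathbf W$.

### 3.5 Semidefinite Programs

Consider the program

$$\mathrm{OPT}=\min\Big\{\langle\mathbf c,\mathbf y\rangle:\ \mathbf Z(\mathbf y)=\mathbf A_0+\sum_{j=1}^qy_j\mathbf A_j\succeq0\Big\}.$$

The $\mathbf A_j$ are symmetric $n\times n$ $b$-bit matrices, and $\mathbf c$ is a $b$-bit vector. We assume that the bounds $|y_j|\le2^b$ are included as diagonal blocks of $\mathbf Z$, so that $q\le n$.

Theorem 2 proves feasibility. The usual witness of optimality is a dual matrix, which is dense. On the central path, however, the dual matrix is $\mu\mathbf Z(\mathbf y)^{-1}$ and is determined by $\mathbf y$. This fact also underlies the dual certificates of Davis and Papp [16]. We check all constraints on this matrix with two determinants, without writing it down.

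**Theorem 3.** *There is a constant-round protocol whose verifier outputs an exactly feasible $\mathbf y$ with $\langle\mathbf c,\mathbf y\rangle\le\mathrm{OPT}+2^{-k}$. Soundness holds for every such program. Completeness holds whenever some $\mathbf y^\circ$ has $\mathbf Z(\mathbf y^\circ)\succeq2^{-k}\mathbf I$. The verifier computes three products of the form $\mathbf Z(\mathbf y')\mathbf w\bmod p$. Its remaining time and the communication are $\tilde O(n(b+k))$.*

*Proof.* Put $\mu=2^{-k-1}/n$ and $\eta=2^{-k-b-3}/q$. Let $\omega$ be the largest power of two with

$$2\omega\le2^{-k}\big/\big(n+q2^{2b+1}/\mu\big).$$

Let $K$ be a sufficiently large constant multiple of $b+k+\lambda+\lceil\log_2 n\rceil$, and let $t=2^{-K}$.

> **Protocol 2.**
> 1. The prover sends $\mathbf y\in t\mathbb Z^q$ with $|y_j|\le2^b$. Write $\mathbf Z=\mathbf Z(\mathbf y)$. The prover shows that $\mathbf Z-\omega\mathbf I\succeq0$, using Theorem 2.
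> 2. The verifier sends a uniform $\boldsymbol\xi\in\{0,\dots,2^\lambda-1\}^q$.
> 3. The prover sends $d_0=\det\mathbf Z$ and $d_1=\det\mathbf Z(\mathbf y+t\boldsymbol\xi)$. After multiplication by $2^{Kn}$, these are integers of $O(nK)$ bits. Both are then checked modulo a random prime, using Lemma 1.
> 4. The verifier accepts if $\big|\langle\mathbf c,\boldsymbol\xi\rangle-\mu(d_1-d_0)/(td_0)\big|\le\eta/2$.

The cost is as stated. Except with probability $O(2^{-\lambda})$, a false claim in Step 1 or Step 3 is rejected. So assume that these claims are true.

Define the residuals $g_j=c_j-\mu\operatorname{tr}(\mathbf Z^{-1}\mathbf A_j)$, and let $\mathbf G=\sum_j\xi_j\mathbf A_j$. The eigenvalues $\beta_i$ of $\mathbf Z^{-1}\mathbf G$ have modulus at most $\Lambda=q2^\lambda H/\omega$. Our choice of $K$ gives $nt\Lambda<1$. Since $d_1/d_0=\prod_i(1+t\beta_i)$, we have $d_1\ne0$ and

$$\big|d_1/d_0-1-t\operatorname{tr}(\mathbf Z^{-1}\mathbf G)\big|\le e^{nt\Lambda}-1-nt\Lambda\le(nt\Lambda)^2 .$$

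So the quantity tested in Step 4 differs from $|\langle\mathbf g,\boldsymbol\xi\rangle|$ by at most $\mu n^2t\Lambda^2\le\eta/4$.

*Soundness.* Acceptance implies $|\langle\mathbf g,\boldsymbol\xi\rangle|<\eta$. If some $|g_j|>2\eta$, then for each setting of the other coordinates at most one value of $\xi_j$ satisfies this. The verifier then accepts with probability at most $2^{-\lambda}$.

Otherwise $\|\mathbf g\|_\infty\le2\eta$. Every feasible $\mathbf y'$ satisfies

$$0\le\mu\operatorname{tr}\big(\mathbf Z^{-1}\mathbf Z(\mathbf y')\big)=\mu n+\langle\mathbf c-\mathbf g,\mathbf y'-\mathbf y\rangle .$$

Hence $\langle\mathbf c,\mathbf y\rangle-\langle\mathbf c,\mathbf y'\rangle\le\mu n+2\eta q2^{b+1}=2^{-k}$.

*Completeness.* Let $\mathbf y^*$ minimize $\langle\mathbf c,\mathbf y\rangle-\mu\log\det\mathbf Z(\mathbf y)$ over the strictly feasible points. It exists because that set is bounded and nonempty. Its residuals vanish. With $\mathbf Z_*=\mathbf Z(\mathbf y^*)$,

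$$2^{-k}\operatorname{tr}\mathbf Z_*^{-1}\le\operatorname{tr}\big(\mathbf Z_*^{-1}\mathbf Z(\mathbf y^\circ)\big)=n+\langle\mathbf c,\mathbf y^\circ-\mathbf y^*\rangle/\mu\le n+q2^{2b+1}/\mu .$$

Thus $\mathbf Z_*\succeq2\omega\mathbf I$.

The prover finds a grid point $\mathbf y$ with $\|\mathbf y-\mathbf y^*\|_\infty\le t$, which takes polynomial time by convex optimization. Then $\|\mathbf Z-\mathbf Z_*\|\le qHt\le\omega$, so the claim in Step 1 is true. Moreover $\|\mathbf Z^{-1}-\mathbf Z_*^{-1}\|\le qHt/\omega^2$, and so $|g_j|\le\mu nqH^2t/\omega^2$. By the choice of $K$, this gives $|\langle\mathbf g,\boldsymbol\xi\rangle|\le\eta/4$ for every $\boldsymbol\xi$, and Step 4 passes. ∎

For example, the Goemans–Williamson value and the Lovász number of a graph $(V,E)$ can be verified to $k$ bits in time $\tilde O((|V|+|E|)k)$.

### 3.6 Improvements over [1]

1. **No eigenvectors.** The auxiliary data for a spectral norm shrinks from three $n\times n$ matrices to $\tilde O(nb)$ bits. The layer enters through one product with $\mathbf W$ and one with $\mathbf W^T$, so the proof benefits from any structure that speeds up inference.
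2. **No error terms.** The gadget of [1] certifies an approximation of the norm. Theorems 1 and 2 decide $\|\mathbf W\|\le t$ exactly for the quantized weights, including the case of equality.
3. **More general statements.** The matrix need not be symmetric or diagonalizable, and the statement can be an entire SDP.

## 4. Efficient Zero-Knowledge Proofs for ML Fairness

### 4.1 Settings and Threat Model

We use the first setting of [1]. The architecture and $(\boldsymbol\delta_x,\Delta_x)$ are public. The weights are committed, and their owner is not trusted.

The layers are given by linear straight-line programs with public wiring and secret coefficients. This covers dense, sparse, convolutional, low-rank and graph-propagation layers. Let $T$ be the total size of these programs plus the number of inputs and neurons, which is the cost of one inference. By the transposition principle, the transposed layers also cost $O(T)$. All numbers, including the entries of the $\mathbf W^\ell$, are $b$-bit fixed-point numbers. This is enforced by range checks on the coefficients.

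We assume a hiding commitment scheme with a straight-line extractor, and a commit-and-prove zero-knowledge argument of knowledge for Boolean circuits. Committing and proving are assumed to take quasi-linear time.

The *proving cost* is the work spent in these two components. It excludes the plain computation of the witness, just as [1] excludes its eigendecomposition.

### 4.2 An Optimized Gadget

The plain computation in Theorem 2 includes an integer characteristic polynomial. This takes polynomial time, but is slow for large layers. It can be avoided when the claim has some slack. The prover drives a random vector to zero by the alternating-direction iteration [17], which cannot shrink a component along a nonpositive eigenvalue.

**Theorem 4.** *Let $\mathbf A$ be a symmetric integer matrix, and let $\alpha\ge1$ and $\kappa\ge2$ be integers. There is a two-message proof that is always accepted if $\alpha\mathbf I\preceq\mathbf A\preceq\kappa\alpha\mathbf I$. If $\mathbf A$ is not positive definite, it is accepted with probability at most $2^{-\lambda}$. With $r=O(\log\kappa\cdot(\lambda+\log n\kappa))$, the prover solves $r$ shifted linear systems and the verifier computes $r$ products by $\mathbf A$.*

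*Proof.* Let $J=\lceil\log_2\kappa\rceil$ and $t_j=2^{j\bmod J}\alpha$. Let $r$ be the least positive multiple of $J$ with $3^{r/J}\ge9rn^{3/2}\kappa2^\lambda$.

The verifier sends a uniform $\boldsymbol\xi\in\{0,\dots,2^\lambda-1\}^n$. Set $\mathbf y_0=9rn\kappa\,\boldsymbol\xi$ and $\mathbf y_r=\mathbf 0$. The prover sends integer vectors $\mathbf y_1,\dots,\mathbf y_{r-1}$. The verifier checks that

$$\|\mathbf A(\mathbf y_{j+1}-\mathbf y_j)+t_j(\mathbf y_{j+1}+\mathbf y_j)\|\le4\sqrt n\,\kappa\alpha\qquad(0\le j<r). \tag{4}$$

*Completeness.* Starting from $\mathbf y_0$, apply the maps $(\mathbf A+t_j\mathbf I)^{-1}(\mathbf A-t_j\mathbf I)$ in turn. The exact iterates make the left side of (4) zero. Each map is a contraction. Each eigenvalue lies in $[t_j,2t_j]$ for one of any $J$ consecutive shifts, and that step shrinks its component by a factor of at least 3. So the last iterate has norm at most 1.

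The prover rounds the iterates to integer vectors, and the last one to $\mathbf 0$, with errors of norm at most $\sqrt n$. Since $\|\mathbf A\pm t_j\mathbf I\|\le2\kappa\alpha$, (4) holds.

*Soundness.* Let $\mathbf v$ be a unit eigenvector with eigenvalue $\theta\le0$. Then $|\theta+t_j|\le|\theta-t_j|$ and $|\theta-t_j|\ge\alpha$. Projecting (4) onto $\mathbf v$ gives

$$|\langle\mathbf v,\mathbf y_j\rangle|\le|\langle\mathbf v,\mathbf y_{j+1}\rangle|+4\sqrt n\,\kappa .$$

Summing over $j$ yields $|\langle\mathbf v,\boldsymbol\xi\rangle|\le4/(9\sqrt n)$. Some coordinate has $|v_i|\ge1/\sqrt n$. Given the other coordinates, at most one value of $\xi_i$ satisfies this bound. ∎

**Complexity.** To bound $\|\mathbf W\|$ within a factor $1+\varepsilon$, use a scaled copy of $t^2\mathbf I-\mathbf W^T\mathbf W$, for which $\kappa=O(1/\varepsilon)$. The verifier then applies the layer polylogarithmically many times. With Chebyshev iteration, the prover's plain computation applies it $\tilde O(\varepsilon^{-1/2})$ times.

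### 4.3 Zero-Knowledge Proofs for ML Models

Our score uses the standard semidefinite relaxation of slope-restricted activations [18, 19]. Take one variable $s_i$ for each feature, one more variable $s_*$, and one variable $v_i^\ell$ for each neuron in layers $1,\dots,m$. Abbreviate

$$v_i^0=\delta_{x,i}s_*+2\Delta_{x,i}s_i,\qquad\mathbf u^\ell=\mathbf W^{\ell-1}\mathbf v^{\ell-1}.$$

For multipliers $\boldsymbol\rho,\boldsymbol\tau\ge0$, define the quadratic form

$$Q_{\boldsymbol\rho,\boldsymbol\tau}=\sum_i\rho_is_i^2+\sum_{\ell\ge1,\,i}\tau_i^\ell\,v_i^\ell(v_i^\ell-Lu_i^\ell)-(v^m)^2 .$$

Sums over the $\rho_i$ include the index $*$.

**Lemma 5.** *If $Q_{\boldsymbol\rho,\boldsymbol\tau}\succeq0$, then $|\delta_{\hat y}|\le(\sum_i\rho_i)^{1/2}$. The infimum of this bound over all multipliers is at most $S_0$, and hence at most the DNN score of [1].*

The proof is in Appendix B.

**Theorem 5.** *In the setting of Section 4.1, there is a zero-knowledge argument of knowledge for the following statement: the committed network has $b$-bit multipliers $\boldsymbol\rho,\boldsymbol\tau\ge0$ with $Q_{\boldsymbol\rho,\boldsymbol\tau}\succeq0$ and $\sum_i\rho_i\le S^2$. The statement implies $|\delta_{\hat y}|\le S$. The proving cost is $\tilde O(Tb)$, and the completeness error is negligible.*

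*Proof.* After scaling by a power of two, the matrix of $Q_{\boldsymbol\rho,\boldsymbol\tau}$ has dimension $O(T)$ and integer entries of $O(b+\log T)$ bits. A product with this matrix uses each layer once, each transposed layer once, and $O(T)$ other operations.

The prover commits to the multipliers. It then runs Protocol 1 on this matrix with $k=1$, sending a commitment in place of each message. Finally it proves in zero-knowledge that the committed values are in range, that $\sum_i\rho_i\le S^2$, and that the verifier of Protocol 1 accepts and finds no negative eigenvalue. That verifier performs only fixed-width integer arithmetic, modular arithmetic and fast polynomial arithmetic. Its circuit therefore has size $\tilde O(Tb)$.

For soundness, extract each committed message when it is sent. This turns a cheating prover into a prover for Protocol 1, on a matrix that is fixed before the first challenge. Theorem 2 then applies.

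For zero knowledge, note that all message lengths are public and all challenges are public coins. The simulator commits to zeros and simulates the final argument. ∎

**Leakage of the protocol.** The verifier learns the architecture, the precision $b$ and the score $S$. It learns nothing else about the spectrum or the multipliers.

## 5. Conclusion

The spectrum of a matrix, its exact inertia in the symmetric case, and the optimum of a semidefinite program can all be verified in a constant number of rounds at nearly the cost of one matrix-vector product. This removes the quadratic step from weight-based fairness proofs and extends them to structured layers.

Our bounds are asymptotic, and we have not implemented the protocols. The score of Lemma 5 can still be far above the true disparity. It also remains open whether sparse semidefiniteness has a nearly linear certificate with no interaction and no cryptographic assumption.

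## Appendix A. Additional Preliminaries

We recall the protocol of Lemma 1, in a variant of [4] with a diagonal preconditioner.

> 1. The prover sends an invertible diagonal matrix $\mathbf D$, vectors $\mathbf u,\mathbf v$, and a monic polynomial $f$ of degree $n$ with $(-1)^nf(0)=d\det\mathbf D$.
> 2. The verifier checks these conditions and sends a random $r\in\mathbb F_p$.
> 3. The prover sends $\mathbf w$. The verifier checks that $(r\mathbf I-\mathbf D\mathbf M)\mathbf w=\mathbf v$ and $f(r)\,\mathbf u^T\mathbf w=1$.

Let $\psi$ be the characteristic polynomial of $\mathbf D\mathbf M$, and let $g(z)=\mathbf u^T\operatorname{adj}(z\mathbf I-\mathbf D\mathbf M)\mathbf v$.

*Soundness.* If the claim is false, then $f\ne\psi$. Both are monic of degree $n$, so $f$ does not divide $\psi$. Hence $fg-\psi$ is a nonzero polynomial of degree less than $2n$. If $r$ is a root of neither this polynomial nor $\psi$, the first check forces $\mathbf u^T\mathbf w=g(r)/\psi(r)$, and the second check fails.

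*Completeness.* For nonsingular $\mathbf M$ and a random diagonal $\mathbf D$, the minimal polynomial of $\mathbf D\mathbf M$ has degree $n$, except with probability $O(n^2/p)$ [20]. The prover takes $f=\psi$ and a cyclic vector $\mathbf v$. It defines $\mathbf u$ by requiring $\mathbf u^T(\mathbf D\mathbf M)^j\mathbf v$ to be 0 for $j<n-1$ and 1 for $j=n-1$. The expansion of $g/\psi$ at infinity then begins with $z^{-n}$, so $g=1$. Both checks pass unless $\psi(r)=0$.

## Appendix B. Deferred Proofs

### B.1 Proof of Lemma 5

Take $\mathbf x$ in the first group and $\mathbf x'$ in the second. Then $\mathbf x-\mathbf x'=\mathbf v^0$ for $s_*=1$ and some $|s_i|\le1$. Let $\mathbf v^\ell$ be the difference of their activations in layer $\ell$. Each $v_i^\ell$ equals $u_i^\ell$ times a slope in $[0,L]$, so $v_i^\ell(v_i^\ell-Lu_i^\ell)\le0$. Nonnegativity of $Q_{\boldsymbol\rho,\boldsymbol\tau}$ now gives

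$$(\hat y(\mathbf x)-\hat y(\mathbf x'))^2\le\sum_i\rho_i .$$

Averaging over $\mathbf x$ and $\mathbf x'$ proves the first claim.

For the second claim, the program that minimizes $\sum_i\rho_i$ is strictly feasible. To see this, choose the multipliers of layer $m$ large, those of layer $m-1$ much larger, and so on, ending with $\boldsymbol\rho$. By Schur complements, the form is then positive definite.

By SDP duality, the infimum equals the maximum of $\|v^m\|^2$ over all assignments of Euclidean vectors to the variables such that

$$\|s_i\|\le1,\qquad\|v_i^\ell\|^2\le L\langle v_i^\ell,u_i^\ell\rangle .$$

Fix such an assignment. Since $\|v_i^\ell\|\le L\|u_i^\ell\|$, we can write $v_i^\ell=M_i^\ell u_i^\ell$ for a linear map $M_i^\ell$ of norm at most $L$. With these maps fixed, $v^m$ is linear in $\mathbf v^0$, so we can bound the two parts of $\mathbf v^0$ separately.

For the part $(\delta_{x,i}s_*)_i$, the total Euclidean norm starts at most at $\|\boldsymbol\delta_x\|$. It grows by a factor of at most $L\|\mathbf W^\ell\|$ in each layer.

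For the part $(2\Delta_{x,i}s_i)_i$, consider the vector of coordinate norms. It starts at most at $2\Delta_x$. After each layer it is at most $L|\mathbf W^\ell|$ times its previous value, entrywise.

These are the two terms of (1), so $\|v^m\|\le S_0$. ∎
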